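# The Cost of Serializing Concurrent Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vadhan and Wang showed that $k$ interactive $\varepsilon$-differentially private mechanisms obey the Optimal Composition Theorem even when their queries are interleaved. Their proof replaces the interleaved execution by a noninteractive composition, one pair of datasets at a time. We show that a replacement by pure mechanisms that works for all datasets at once can lose the whole benefit of that theorem.

For every constant $\gamma>0$ and all $C_\gamma(\ln k)/k\le\varepsilon\le1$, we give a search problem, on datasets of size $2^{\mathrm{poly}(k)}$, that is solved by interleaving $k$ such mechanisms. For any sequential composition of pure differentially private mechanisms that solves it, the Optimal Composition Theorem gives a privacy loss of at least $(1-\gamma)k\varepsilon$ whenever $\delta\le1/2$. A loss of $k\varepsilon$ is achieved by treating the $k$ mechanisms as one. More generally, if at most $w\le k$ pure mechanisms may be open at a time, the least concentrated-privacy budget that composition can certify is $\Theta(\min\{k\varepsilon,(k\varepsilon)^2/w\})$. This holds even if privacy parameters are chosen adaptively and separately for each record. For online query answering, with parameters common to all records, we prove a sharp bound for every $k$ and every $\varepsilon\le1$, on datasets of polynomial size.

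## 1 Introduction

### 1.1 Pure Differential Privacy and Its Composition

A dataset is a finite multiset of records from a universe $\mathcal X$. Two datasets are *adjacent* if they differ in the presence of one record. An interactive mechanism holds a dataset and answers queries, possibly keeping a secret state. It is *$\varepsilon$-differentially private* ($\varepsilon$-DP, or *pure*) if, against every analyst, the probabilities of each transcript on adjacent datasets agree up to a factor $e^\varepsilon$ [5, 23]. The simplest example is randomized response $\mathrm{RR}_\varepsilon$, which reports a bit correctly with probability $e^\varepsilon/(1+e^\varepsilon)$.

Running mechanisms with parameters $\varepsilon_1,\varepsilon_2,\dots$ one after another is $\sum_j\varepsilon_j$-DP. Much better bounds hold for $(\varepsilon_g,\delta_g)$-DP, which allows an additive error $\delta_g$ in the probability of each event [6]. By the Optimal Composition Theorem [14, 19], the pairs $(\varepsilon_g,\delta_g)$ that follow from the parameters are exactly those satisfied by independent runs of $\mathrm{RR}_{\varepsilon_1},\mathrm{RR}_{\varepsilon_2},\dots$ on one bit.

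A convenient summary of the parameters is
$$\rho=\sum_j c(\varepsilon_j),\qquad c(\varepsilon)=\varepsilon\tanh(\varepsilon/2)\le\min\{\varepsilon,\varepsilon^2/2\}.$$
This is the expected privacy loss of those randomized responses. It is also the best zero-concentrated DP (zCDP) parameter implied by the $\varepsilon_j$, and it yields $\varepsilon_g=\rho+2\sqrt{\rho\ln(1/\delta_g)}$ [3, 21].

### 1.2 Concurrent Composition

Vadhan and Wang [23] proved that both the additive bound and the optimal bound survive when queries to pure interactive mechanisms are interleaved. The latter rests on a simulation theorem.

**Theorem 1.1 ([23]).** *Suppose that, against every analyst, the probabilities of each transcript of $\mathcal M(x_0)$ and $\mathcal M(x_1)$ agree up to a factor $e^\varepsilon$. Then there is an interactive mechanism $T$ such that, for $b\in\{0,1\}$, every analyst's view of $T(\mathrm{RR}_\varepsilon(b))$ is distributed as its view of $\mathcal M(x_b)$.*

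Concurrent composition theorems are now known for approximate DP, Rényi DP and $f$-DP [17, 24], for adaptively chosen parameters [9], and for changing datasets [11]. They say that interleaving is of no help to an attacker.

We ask whether it helps the algorithm designer, as Vadhan and Wang suggested it might. Their simulator $T$ depends on $x_0$ and $x_1$, so it does not turn a concurrent algorithm into a sequential one. A stronger reduction might do so, at a similar privacy cost. Concurrent composition would then be only a convenience, and a library that forbids interleaving, as libraries supporting adaptive parameters did before [9], would lose no algorithms.

One such reduction is always available: *merging*. By the additive bound, $k$ concurrent $\varepsilon$-DP mechanisms form a single $k\varepsilon$-DP mechanism. This gives up the square-root growth of the privacy loss. We show that, in general, nothing better is possible.

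### 1.3 Programs and Their Width

**Definition 1.2 (Program).** A *program* is a randomized controller with no direct access to the dataset. It may adaptively open mechanisms on the dataset, query open mechanisms, and close them permanently. Each mechanism uses independent coins. On opening mechanism $j$, the controller declares a function $\varepsilon_j:\mathcal X\to[0,\infty)$ such that adding a record $r$ to any dataset changes the probability of each transcript of that mechanism by a factor within $e^{\pm\varepsilon_j(r)}$.

Taking maxima over all records $r$, all executions and all times:

- the *cost* is the maximum of $\sum_j c(\varepsilon_j(r))$, summed over all mechanisms ever opened;
- the *width* is the maximum number of open mechanisms with $\varepsilon_j(r)>0$;
- the *load* is the maximum of $\sum_j\varepsilon_j(r)$, summed over the open mechanisms.

A program is *uniform* if every $\varepsilon_j$ is a constant function. It is *sequential* if it is uniform and has width at most one.

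A program of cost $\rho$ is $\rho$-zCDP (Lemma 2.1). Sequential programs include adaptive compositions of noninteractive pure algorithms with adaptively chosen parameters [6, 20]. Non-uniform programs add individual privacy accounting [7, 8]. In particular, they include parallel composition over any partition of $\mathcal X$ that the controller chooses. We place no limit on the number of mechanisms or on computation.

The closest earlier separations are in the local model. Joseph, Mao, Neel and Roth [12] and Joseph, Mao and Roth [13] used pointer chasing in a tree to separate full from sequential interaction, and we borrow the idea of a walk down a tree from them. In their setting each party sees one record, whereas each of our mechanisms sees the whole dataset. In the central model, Steinke [22], Leeman and Manurangsi [16], and Asi et al. [1] study private selection by composition of particular noise-adding steps. Our lower bounds allow arbitrary pure steps.

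### 1.4 Our Contributions

A *search problem* consists of a distribution on datasets and a set of valid outputs for each dataset. The program produces one output, and no outside analyst imposes a schedule on it.

**Theorem 1.3.** *For every $\gamma\in(0,1/2)$ there is a constant $C$ with the following property. For all $k\ge2$ and $C(\ln k)/k\le\varepsilon\le1$, there is a search problem on datasets of size $2^{O_\gamma(k^5)}$ such that:*

1. *A program that opens $k$ mechanisms, each $\varepsilon$-DP, solves it with probability at least $0.99$. Its cost is at most $k\varepsilon^2/2$.*
2. *Every sequential program that solves it with probability at least $0.01$ has cost at least $(1-\gamma)k\varepsilon$.*
3. *Every program of width at most $w$, uniform or not, that solves it with probability at least $0.01$ has cost at least $\frac1{512}\min\{k\varepsilon,(k\varepsilon)^2/w\}$.*

Both lower bounds are tight. Merging all $k$ mechanisms has cost at most $k\varepsilon$. Merging them into $w\le k$ nearly equal groups has cost at most
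$$w\cdot c(2k\varepsilon/w)\le2\min\{k\varepsilon,(k\varepsilon)^2/w\}.$$
For example, at $\varepsilon=1/\sqrt k$ the concurrent cost is at most $1/2$, the sequential cost is about $\sqrt k$, and constant cost requires width $\Omega(k)$.

The gap does not come from summarizing the parameters by $\rho$.

**Corollary 1.4.** *In the setting of Theorem 1.3, suppose a sequential program with a fixed list of parameters solves the problem with probability at least $0.01$. Then every pair $(\varepsilon_g,\delta_g)$ with $\delta_g\le1/2$ that the Optimal Composition Theorem gives for this list has $\varepsilon_g\ge(1-3\gamma)k\varepsilon$.*

In contrast, the concurrent program achieves $\varepsilon_g\le k\varepsilon^2/2+\varepsilon\sqrt{2k\ln(1/\delta_g)}$.

In our problem the program must walk down a tree, making $k$ private selections at each node. We arrange that adding one record which opposes a correct step makes the dataset about $e^{k\varepsilon}$ times more likely. A program that commits to such a step must pay for this factor in privacy loss, as in a packing argument [10].

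The difficulty is that the payment could be made long before the commitment, and one payment could serve every level of the tree. We exclude this by rewinding. From a time when the node of the step is still unpredictable, we run many independent continuations and obtain steps at many different nodes. A single record opposes all of these steps. It gains the factor $e^{k\varepsilon}$ once per continuation, while the common past pays only once. So the payment must come from the mechanisms open at that time, or from those that follow. To defeat individual accounting, we encrypt the records under a long key stored in the dataset.

Our second theorem concerns *online problems*, in which an outside analyst sends random queries and each must be answered before the next arrives. Here small datasets suffice, and the bound is sharp at every width up to $k$.

**Theorem 1.5.** *Let $k\ge1$, $\varepsilon\in(0,1]$, $\gamma\in(0,1)$ and $R\ge1$. There is an online problem, with dataset size and record length polynomial in $k,R,1/\varepsilon,1/\gamma$, such that:*

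1. *A program that opens $k$ mechanisms, each $\varepsilon$-DP, solves it with probability at least $0.99$.*
2. *Every uniform program of cost at most $R$ and width at most $k$ that solves it with probability at least $0.01$ has load greater than $(1-\gamma)k\varepsilon$.*

At width $w$ this forces $\sum_j\varepsilon_j^2\ge(1-\gamma)^2(k\varepsilon)^2/w$ in some execution, while merging achieves $(k\varepsilon)^2/w$ when $w$ divides $k$. Already for $k=2$, a sequential program needs a mechanism with parameter nearly $2\varepsilon$.

Some restriction on the components, such as purity, is needed in these theorems. If arbitrary zCDP components were allowed, the whole concurrent program would be a single component. Our model also lets a record's charge depend only on that record and the controller's history, so it excludes accounting that depends on the rest of the secret data. We leave open the exact constant in Theorem 1.3(3), the search case for smaller $\varepsilon$, and whether a separation holds for a natural learning problem.

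## 2 Definitions and Basic Properties

Universes and message sets are finite, programs take a bounded number of steps, and mechanisms speak only when queried. In lower bounds we fix the controller's coins so as to maximize its success probability. This does not increase cost, width or load.

The function $c$ is increasing, and for $d\ge1$,
$$\varepsilon\le c(\varepsilon)+1,\qquad \varepsilon\le c(\varepsilon)+\sqrt{2c(\varepsilon)},\qquad c(d\varepsilon)\le d^2c(\varepsilon).\tag{1}$$
The first inequality says $2\varepsilon\le e^\varepsilon+1$. For the second, let $t=\tanh(\varepsilon/2)$. Then $\varepsilon\le2t/(1-t^2)$, so $\varepsilon(1-t)^2\le2t$. The third follows from concavity of $\tanh$.

A *history* $\pi$ lists the actions and answers so far. We write $P_x$ for probabilities when the dataset is $x$. By purity, the same histories are possible for every $x$.

Fix datasets $x,x'$. Let $e_j$ be the sum of $\varepsilon_j(r)$ over the records in which they differ, with multiplicity. Let $L_j(\pi)$ be the log-ratio, between $x$ and $x'$, of the probability that mechanism $j$ gives its answers in $\pi$ to its queries in $\pi$. Then
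$$|L_j(\pi)|\le e_j,\qquad \ln\frac{P_x(\pi'\mid\pi)}{P_{x'}(\pi'\mid\pi)}=\sum_j\big(L_j(\pi')-L_j(\pi)\big).$$
We call this sum the *loss from $\pi$ to $\pi'$*. Mechanism $j$ contributes at most $2e_j$ to it. It contributes at most $e_j$ if it was not queried in $\pi$, and nothing if it was closed in $\pi$.

The next lemma is a form of the concurrent filter bounds of [9]. We derive the version we need from Theorem 1.1.

**Lemma 2.1.** *Fix a history $\pi$ and a set $O$ of mechanisms opened in $\pi$ that contains all those queried in $\pi$. Continue on $x$ to a history $\Pi$, using a stopping rule that depends only on the history. Consider the mechanisms outside $O$ that are queried in $\Pi$. Let $L$ be their contribution to the loss, and let $K$ be the sum of their values $c(e_j)$. Then for all $\lambda,s>0$,*
$$\mathbb E\,e^{\lambda L-\lambda(1+\lambda)K}\le1,\qquad\text{and hence}\qquad \Pr[L>(1+\lambda)K+s/\lambda]\le e^{-s}.$$

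*Proof.* The Kearns–Saul inequality [15, 2] states that a Bernoulli variable $B$ with mean $q\in(1/2,1)$ satisfies
$$\mathbb E\,e^{t(B-q)}\le\exp\Big(\frac{(2q-1)t^2}{4\ln(q/(1-q))}\Big)\quad\text{for all real }t.$$
Taking $q=e^\varepsilon/(1+e^\varepsilon)$ and $t=2\lambda\varepsilon$ shows that the log-likelihood ratio $X$ of $\mathrm{RR}_\varepsilon$ satisfies $\mathbb E e^{\lambda X}\le e^{\lambda(1+\lambda)c(\varepsilon)}$.

Compare two continuations of $\pi$. The mechanisms in $O$ use $x$ in both. The others use $x$ in the first and $x'$ in the second. The likelihood ratio of $\Pi$ is $e^L$.

By Theorem 1.1, we may implement each mechanism $j\notin O$ from one output of $\mathrm{RR}_{e_j}$, drawn at its first query. Let $L^*$ be the sum of the log-likelihood ratios of the bits drawn. In the first continuation, $e^{-L}=\mathbb E[e^{-L^*}\mid\Pi]$, so Jensen's inequality gives $e^{\lambda L}\le\mathbb E[e^{\lambda L^*}\mid\Pi]$. Finally, $K$ is determined by $\Pi$, and $e^{\lambda L^*-\lambda(1+\lambda)K}$ is a supermartingale as the bits are drawn. ∎

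**Lemma 2.2.** *If a program has cost at most $\rho$ and $x,x'$ differ in at most $d$ records, then every event $E$ satisfies $P_x(E)^2\le e^{2d^3\rho}P_{x'}(E)$.*

*Proof.* By (1), $c(e_j)\le d^2\sum_rc(\varepsilon_j(r))$, where $r$ ranges over the differing records. So $K\le d^3\rho$ for a whole execution. Lemma 2.1 with $\lambda=1$ gives $\mathbb E_{x'}e^{2L}=\mathbb E_xe^L\le e^{2d^3\rho}$. Apply Cauchy–Schwarz to $P_x(E)=\mathbb E_{x'}[e^L1_E]$. ∎

## 3 A Search Problem for Concurrent Composition

In this section and the next, constants in $O(\cdot)$ depend only on $\gamma$, and $C$ is chosen last. Since $k\ge k\varepsilon\ge C\ln k$, we may assume that $k$ is large. Set
$$\beta=\gamma/7,\quad \Lambda=k\varepsilon,\quad \sigma=\frac{\varepsilon}{1+\beta},\quad p=\lceil32k/\beta\rceil,\quad m=p+1,\quad J=k^3.$$
Let $A\ge2$ be a constant depending only on $\beta$, fixed in Lemma 3.3.

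**The tree.** The nodes are the strings of length at most $m$ over the alphabet $[A]^k$. Let $U$ be the set of internal nodes. A *score vector* $\theta$ is indexed by $U\times[k]\times[A]$. Define the seminorm
$$\|\theta\|=\max_{j\in[k]}\ \max_{\text{root-to-leaf paths}}\ \sum_{u\in U\text{ on the path}}\Big(\max_b\theta_{u,j,b}-\min_b\theta_{u,j,b}\Big).$$
For a node $v=uy$ with parent $u$ and last letter $y\in[A]^k$, let $\chi_v$ be the indicator vector of the $k$ coordinates $(u,j,y_j)$.

**Types.** A list of at most $J$ non-root nodes is *spread* if their parents are distinct and no parent is a prefix of another. The set $Z$ of *types* consists of the signed unit vectors and the vectors $-\sum_i\chi_{v_i}$ for spread lists $(v_i)$. A path meets at most one parent of a spread list, so every type has $\|z\|\le1$. Also $|Z|\ge2^k$ and $\ln|Z|=O(Jk^2)$. Fix any group operation $\oplus$ on the set $Z$, and let
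$$N=|Z|^2,\quad S=N|Z|(|Z|+2),\quad G=\lceil e^{1/\beta}(S+1)\rceil,\quad n=S+G,\quad Q=n^4.$$

**Records and scores.** A record is either a *key* $\kappa\in Z^Q$ or a *ciphertext* in $[Q]\times Z$. Under $\kappa$, the ciphertext $(I,z\oplus\kappa_I)$ decrypts to $z$.

Consider any dataset $x$, and let $W$ be its number of ciphertexts. If some key occurs more often than all other keys together, call it dominant and let $g$ be its excess. Otherwise let $g=0$. Let $\varphi(x)$ be $\beta\ln\frac{g+1}{W+1}$, truncated to $[0,1]$. Define $\theta(x)$ to be $\varphi(x)$ times the vector sum of the decryptions under the dominant key, with $\theta(x)=0$ if $g=0$.

**Lemma 3.1.** *Adjacent datasets satisfy $\|\theta(x')-\theta(x)\|\le1+\beta$.*

*Proof.* Let $x'$ be $x$ with one record added, and let $W$ refer to $x$. We have $|\varphi(x')-\varphi(x)|\le\beta/(W+1)$. For an added ciphertext this is immediate. For an added key, $g$ changes by at most one, and $\varphi$ vanishes when $g\le W$.

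If both datasets have a dominant key, it is the same key. Hence $\theta(x')-\theta(x)$ equals $\varphi(x')-\varphi(x)$ times a sum of $W$ types, plus possibly $\varphi(x')$ times one more type. ∎

**Definition 3.2 (Valid outputs).** A node $uy$ is *correct* for $x$ if $\theta(x)_{u,j,y_j}\ge1$ for at least $(1-\beta)k$ indices $j$. A valid output is a leaf all of whose nonempty prefixes are correct.

**The distribution.** Let $V=\lceil24/(\beta\sigma)\rceil$, so that $V=O(k)\le N$. Let $\nu(i)\propto e^{-\sigma|i|}$ on the integers in $[-N,V]$. There are $S$ *slots* $(z,q)$, with $z\in Z$ and $q\in[N(|Z|+2)]$. A *seed* $\omega$ consists of the following independent choices:

- a uniform key $\kappa$;
- a uniform index $I\in[Q]$ for each slot $(z,q)$, which determines that slot's ciphertext $(I,z\oplus\kappa_I)$;
- a uniform count $h_z\in[N]$ for each type $z$;
- a score vector $\theta$ with independent entries drawn from $\nu$.

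Write $\mu$ for the distribution of $\omega$. Put $\Delta=\theta-\sum_zh_zz$, whose entries have absolute value at most $N(|Z|+1)$. The following slots are *occupied*:

- the slots $(z,q)$ with $q\le h_z$;
- for each nonzero entry $\Delta_i$, the slots $(z,q)$ with $N<q\le N+|\Delta_i|$, where $z$ is the $i$-th unit vector multiplied by the sign of $\Delta_i$.

The dataset $x(\omega)$ consists of the ciphertexts of the occupied slots and $G$ copies of $\kappa$. Its size is at most $n=2^{O(k^5)}$. It has $\varphi=1$, and so $\theta(x(\omega))=\theta$.

**Lemma 3.3.** *Theorem 1.3(1) holds for this problem.*

*Proof.* Mechanism $\mathcal M_j$ accepts a sequence of internal nodes that starts at the root and moves to a child each time. After any other query it answers only $\bot$. On query $u$ it runs the exponential mechanism [18], returning $b\in[A]$ with probability proportional to $\exp(\sigma\theta(x)_{u,j,b})$. Between adjacent datasets, the log-probability of a transcript changes by at most $\sigma\|\theta(x')-\theta(x)\|\le\varepsilon$. So $\mathcal M_j$ is $\varepsilon$-DP.

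The program opens $\mathcal M_1,\dots,\mathcal M_k$. At node $u$ it sends $u$ to all of them and moves to $uy$, where $y$ is the tuple of answers.

The scores at $u$ are independent of the walk leading to $u$. For a fixed $j$, the total weight of the symbols with score at most $0$ is at most $A$. Since $\nu(0)\ge1/(1+2/\sigma)\ge\sigma/3$, the total weight of the other symbols has mean $A\nu(0)V\ge8A/\beta$. That weight is a sum of $A$ independent terms bounded by $e^{\sigma V}\le e^{24/\beta+1}$. By Chebyshev's inequality, for a suitable $A=A(\beta)$ it is at least $4A/\beta$ with probability at least $1-\beta/4$.

Thus $y_j$ has nonpositive score with probability at most $\beta/2$, independently over $j$. By Hoeffding's inequality, the walk fails with probability at most $me^{-\beta^2k/2}\le0.01$. ∎

Call $\omega$ *interior* if every $h_z$ is less than $N$ and every entry of $\theta$ exceeds $-N$. There are at most $|Z|$ entries and $\nu(-N)\le1/N$, so $\omega$ is interior except with probability $2/|Z|$.

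For interior $\omega$ and a type $z=-\sum_i\chi_{v_i}$, let $\omega^z$ be the seed obtained by increasing $h_z$ by one and replacing $\theta$ by $\theta+z$. For fixed $z$, the map $\omega\mapsto\omega^z$ is injective.

**Lemma 3.4.** *Let $\omega$ be interior, let $v_1,\dots,v_t$ be spread, and let $z=-\sum_i\chi_{v_i}$. Then $x(\omega^z)$ is $x(\omega)$ with the ciphertext of slot $(z,h_z+1)$ added. If all $v_i$ are correct for $x(\omega)$, then*
$$\mu(\omega^z)\ge e^{t(1-3\beta)\Lambda}\mu(\omega).$$

*Proof.* The vector $\Delta$ is unchanged, which gives the first claim. Lowering a positive entry of $\theta$ by one multiplies $\mu$ by $e^\sigma$. Lowering any other entry multiplies it by $e^{-\sigma}$. So each correct node contributes a factor of at least $e^{\sigma k(1-2\beta)}\ge e^{(1-3\beta)\Lambda}$. ∎

## 4 Lower Bound for Programs of Small Width

Fix a deterministic program with cost at most $\rho$, where $\rho>0$, and load at most $a$. We may assume that it always outputs a leaf $Y$. Define
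$$D=\begin{cases}\rho+1&\text{in the sequential case,}\\ \rho+4a&\text{in the general case.}\end{cases}$$
The general case covers all programs. The sequential case is a sharper analysis for sequential ones.

**Proposition 4.1.** *If $D\le(1-6\beta)\Lambda$, then $Y$ is valid with probability $O(1/k)$.*

We assume this bound on $D$ until the proposition is proved. In particular $\rho\le\Lambda\le k$. Let $\alpha=k^{-2}$ and $\eta=\alpha/(4J^2)$.

### 4.1 Phases

Let $\bar c_j$ be the average of $c(\varepsilon_j(r))$ over all ciphertexts $r$, so that $\sum_j\bar c_j\le\rho$. For $0<\ell<p$, let $\Pi_\ell$ be the history up to and including the opening that first makes $\sum_j\bar c_j$ exceed $\ell\rho/p$. If there is no such opening, let it be the complete history. Let $\Pi_0$ be empty and $\Pi_p$ complete. These stopping rules do not depend on the dataset.

*Phase $\ell$* runs from $\Pi_{\ell-1}$ to $\Pi_\ell$. Its *fresh* mechanisms are those opened after $\Pi_{\ell-1}$ and queried in $\Pi_\ell$. Let $K_\ell(r)\in[0,\rho]$ be the sum of $c(\varepsilon_j(r))$ over them. A mechanism whose opening ends the phase is not fresh, so the average of $K_\ell$ over ciphertexts is at most $\rho/p$.

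Call the phase *balanced* if
$$\frac1Q\sum_{I\in[Q]}K_\ell(I,z\oplus\kappa_I)\le\frac{2\rho}p\qquad\text{for every type }z.$$
The next lemma says that the controller knows too little about the key to direct its budget at one type. It is an instance of the principle that privacy implies generalization [4].

**Lemma 4.2.** *Each phase is balanced except with probability $\alpha$.*

*Proof.* If the program runs on the empty dataset, then $K_\ell$ is independent of $\kappa$. By Hoeffding's inequality, the phase is then unbalanced with probability at most $|Z|e^{-2Q/p^2}$. Apply Lemma 2.2 to $x(\omega)$ and the empty dataset, and average over $\omega$. By Jensen's inequality, the square of the true probability is at most $e^{2n^3k}|Z|e^{-2n^4/p^2}$. This is below $\alpha^2$, since $n\ge|Z|\ge2^k$. ∎

### 4.2 Heavy Nodes

Write $v\preceq Y$ if $v$ is a prefix of $Y$. A node $v$ is *heavy at $(x,\pi)$* if $P_x(v\preceq Y\mid\pi)\ge\eta$, and *light* otherwise. The root is heavy, prefixes of heavy nodes are heavy, and there are at most $(m+1)/\eta$ heavy nodes.

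**Lemma 4.3.** *Let $x'$ be $x$ with a record $r$ added, and let $v$ be heavy at $(x,\pi)$. Suppose that, in every completion of $\pi$, the mechanisms queried in $\pi$ contribute at most $B$ to the further loss. Suppose also that the mechanisms first queried later always have $\sum_jc(\varepsilon_j(r))\le K$, where $K\le\rho$. Then*
$$P_{x'}(v\preceq Y\mid\pi)\ge\exp\big(-B-K-\beta\rho-O(\log k)\big).$$

*Proof.* Apply Lemma 2.1 with $\lambda=\beta$ and $s=\ln(2/\eta)$. With probability at least $\eta/2$ under $P_x(\cdot\mid\pi)$, we have $v\preceq Y$ and the loss is at most $B+(1+\beta)K+s/\beta$. Sum the $P_{x'}$-probabilities of these completions. ∎

We first show that the program is not committed to a correct first step before it starts.

**Lemma 4.4.** *Except with probability $2\alpha$ over $\omega$, no correct child of the root is heavy at $(x(\omega),\Pi_0)$.*

*Proof.* Consider all pairs $(\omega,v)$ in which $\omega$ is interior and $v$ is such a child. Map each to $(\omega^z,v)$, where $z=-\chi_v$. This map is injective. By Lemma 3.4, and Lemma 4.3 with $B=0$ and $K=\rho$,
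$$1\ge\sum_{(\omega,v)}\mu(\omega^z)P_{x(\omega^z)}(v\preceq Y)\ge e^{\beta\Lambda-O(\log k)}\sum_{(\omega,v)}\mu(\omega).$$
For large $C$, the last sum is therefore at most $\alpha$. Seeds that are not interior have probability at most $2/|Z|\le\alpha$. ∎

### 4.3 Progress in One Phase

Say that an execution on $x$ *jumps* in phase $\ell$ if that phase is balanced and $Y$ has a correct prefix $v=uy$ such that:

- $u$ is light at $(x,\Pi_{\ell-1})$, while the parent of $u$ is heavy there;
- $v$ is heavy at $(x,\Pi_\ell)$.

The node $u$ is the shortest light prefix of $Y$, so $v$ is unique.

**Lemma 4.5.** *For each $\ell$, the probability of a jump in phase $\ell$ is at most $3\alpha$.*

*Proof.* Suppose not. Call $(\omega,\pi)$ *ready* if $\omega$ is interior and, given $\omega$ and $\Pi_{\ell-1}=\pi$, the probability of a jump is at least $\alpha$. Then $(\omega,\Pi_{\ell-1})$ is ready with probability at least $2\alpha-2/|Z|\ge\alpha$.

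**Rewinding.** Sample $(\omega,\pi)$ conditioned on being ready, and put $x=x(\omega)$. Then sample $J$ independent completions of $\pi$ on $x$, each conditioned on jumping in phase $\ell$. In completion $i$, let $\pi_i$ be the value of $\Pi_\ell$, let $v_i=u_iy_i$ be the node of the jump, and let $K^{(i)}$ be the function $K_\ell$.

Each $u_i$ is light at $(x,\pi)$, so it takes any one value with probability at most $\eta/\alpha$. Hence the $u_i$ are distinct except with probability $\binom J2\eta/\alpha\le1/8$. A light node cannot be a proper prefix of a node with a heavy parent. So if the $u_i$ are distinct, the $v_i$ are spread.

In that case, let $z=-\sum_i\chi_{v_i}$ and $x'=x(\omega^z)$. By Lemma 3.4, $x'$ is $x$ with one ciphertext $r$ added. All losses below compare $x$ with $x'$. We claim that, for each of the following statements, the probability that the $u_i$ are distinct and the statement fails is at most $1/8$.

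*(a) The loss from $\Pi_0$ to $\pi$ is $O(J)$.*

For fixed $\omega$ there are at most $|Z|$ possible datasets $x'$. Apply Lemma 2.1 to each, with $\lambda=k^2$ and $s=\ln(8|Z|/\alpha)=O(Jk^2)$. The resulting bound is $(1+k^2)\rho+s/k^2=O(J)$. It fails for some $x'$ with probability at most $\alpha/8$. Conditioning on readiness multiplies this by at most $1/\alpha$.

*(b) For every $i$, the fresh mechanisms contribute at most $(1+k)K^{(i)}(r)+O(1)$ to the loss from $\pi$ to $\pi_i$.*

Fix $\omega$, $\pi$ and all completions other than the $i$-th. Then $x'$ is determined by $v_i$. As $v_i$ is a grandchild of a heavy node, it has at most $H=(m+1)A^{2k}/\eta$ possible values. For each resulting $x'$, apply Lemma 2.1 with $O$ the set of mechanisms opened in $\pi$, with $\lambda=k$, and with $s=\ln(8JH/\alpha)=O(k)$. The total failure probability is at most $\alpha/(8J)$, and at most $1/(8J)$ after conditioning on a jump. Take a union bound over $i$.

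*(c) $\sum_iK^{(i)}(r)\le16J\rho/p$.*

Neither readiness nor the completions depend on the indices of unoccupied slots. Condition on everything except those indices. This fixes $z$ and the functions $K^{(i)}$, while $r=(I,z\oplus\kappa_I)$ with $I$ uniform. The phase is balanced in each completion, so the sum has mean at most $2J\rho/p$. Apply Markov's inequality.

Call the tuple $\tau=(\omega,\pi,(\pi_i,v_i)_{i\le J})$ *good* if it can arise in this experiment, the $u_i$ are distinct, and (a)–(c) hold. The sampled tuple is good with probability at least $1/2$. Define
$$F(\tau)=\mu(\omega)P_x(\pi)\prod_iP_x(\pi_i\mid\pi).$$
Each tuple is sampled with probability at most $F(\tau)/\alpha^{J+1}$. Therefore
$$\sum_{\tau\text{ good}}F(\tau)\ge\alpha^{J+1}/2.\tag{2}$$

**The remaining losses.** Fix a good tuple and an index $i$. Let $B_0$ be the contribution of the mechanisms open at $\pi$ to the loss from $\pi$ to $\pi_i$. We claim that Lemma 4.3 applies to $v_i$ at $\pi_i$ with values $B,K$ satisfying
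$$B_0+B+K\le D.\tag{3}$$
In the general case, $B_0\le2a$, and we take $B=2a$ and $K=\rho$.

In the sequential case, note first that $\pi_i\ne\pi$, because $v_i$ is light at $\pi$ and heavy at $\pi_i$. Thus $\pi$ is either empty or ends with the opening of a mechanism. Let $\varepsilon_*$ be that mechanism's parameter, with $\varepsilon_*=0$ if $\pi$ is empty. This mechanism has not been queried, and no other mechanism with positive parameter is open. So $B_0\le\varepsilon_*$.

The history $\pi_i$ is either complete or ends with a later opening, at which all earlier mechanisms with positive parameter are closed. We may therefore take $B=0$ and $K=\rho-c(\varepsilon_*)$. Now (3) follows from $\varepsilon_*\le c(\varepsilon_*)+1$.

**Counting.** Since $16(1+k)/p\le\beta$, statements (b) and (c) bound the total contribution of fresh mechanisms by $J\beta\rho+O(J)$. Combining this with (a), (3) and Lemma 4.3 gives
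$$P_{x'}(\pi)\prod_i\Big[P_{x'}(\pi_i\mid\pi)\,P_{x'}(v_i\preceq Y\mid\pi_i)\Big]\ge e^{-J(D+2\beta\rho+O(\log k))}\,P_x(\pi)\prod_iP_x(\pi_i\mid\pi).$$
We have $D+2\beta\rho\le(1-4\beta)\Lambda$. So by Lemma 3.4,
$$\mu(\omega^z)P_{x'}(\pi)\prod_i\Big[P_{x'}(\pi_i\mid\pi)\,P_{x'}(v_i\preceq Y\mid\pi_i)\Big]\ge e^{J(\beta\Lambda-O(\log k))}F(\tau).\tag{4}$$

The nodes $v_i$ determine $z$. Hence replacing $\omega$ by $\omega^z$ maps distinct good tuples to distinct tuples. The left side of (4) is a function of the new tuple. Its sum over all seeds, all values of $\Pi_{\ell-1}$, all continuations to $\Pi_\ell$ and all nodes is $(m+1)^J$, since $Y$ has $m+1$ prefixes. Summing (4) and using (2), we obtain
$$(m+1)^J\ge e^{J(\beta\Lambda-O(\log k))}\alpha^{J+1}/2.$$
Thus $\beta\Lambda=O(\log k)$, with a constant that does not depend on $C$. For large $C$ this contradicts $\Lambda\ge C\ln k$. ∎

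### 4.4 Completing the Proofs

*Proof of Proposition 4.1.* By Lemmas 4.2, 4.4 and 4.5, the following all hold except with probability $2\alpha+4p\alpha=O(1/k)$: no correct child of the root is initially heavy, every phase is balanced, and there is no jump. Suppose that they hold and that $Y$ is valid.

Let $f_\ell$ be the length of the longest prefix of $Y$ that is heavy at $(x,\Pi_\ell)$. Then $f_0=0$. The complete history determines $Y$, so $f_p=m=p+1$. Hence $f_\ell\ge f_{\ell-1}+2$ for some $\ell$. The prefix of length $f_{\ell-1}+2$ then gives a jump in phase $\ell$, a contradiction. ∎

*Proof of Theorem 1.3.* Part 1 is Lemma 3.3. By Proposition 4.1, a program of cost $\rho$ and load $a$ that succeeds with probability at least $0.01$ has $D>(1-6\beta)\Lambda$. For a sequential program this gives $\rho>(1-6\beta)\Lambda-1\ge(1-\gamma)\Lambda$, which is part 2.

For width at most $w$, (1) and Cauchy–Schwarz give $a\le\rho+\sqrt{2w\rho}$. Therefore $5\rho+4\sqrt{2w\rho}\ge\Lambda/2$. One of the two terms is at least $\Lambda/4$, so $\rho\ge\Lambda/20$ or $\rho\ge\Lambda^2/(512w)$. ∎

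*Proof of Corollary 1.4.* Let $\rho=\sum_jc(\varepsilon_j)$, so that $\rho\ge(1-\gamma)\Lambda$. On input $0$, the log-likelihood ratio $L$ of $(\mathrm{RR}_{\varepsilon_j})_j$ has mean $\rho$. Its variance is $\sum_j\varepsilon_j^2/\cosh^2(\varepsilon_j/2)$, which is at most $2\rho$ because $\varepsilon\le\sinh\varepsilon$.

For large $C$, Chebyshev's inequality shows that the event $L\ge(1-\gamma)\rho$ has probability at least $3/4$ on input $0$. On input $1$ its probability is at most $e^{-(1-\gamma)\rho}$. So $\delta_g\le1/2$ forces $\varepsilon_g\ge(1-\gamma)\rho-\ln4\ge(1-3\gamma)\Lambda$. ∎

## 5 Lower Bound for Online Problems

When an outside analyst chooses the queries, the next query is independent of the past, and a direct packing argument replaces rewinding.

*Proof of Theorem 1.5.* Let $s\ge3R$ be an integer chosen below. For this section, set
$$m=s^3,\qquad Q=s^7,\qquad A=\lceil e^{(1-\gamma/2)\varepsilon s}\rceil.$$
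A record is a pair $(t,g)$ with $t\in[m]$ and $g:[Q]\to[A]^k$. The dataset $x$ has $s$ copies of $(t,g_t)$ for each $t$, where the tables $g_t$ are independent and uniform. In round $t$ the analyst sends a fresh uniform $u_t\in[Q]$. The program succeeds if it answers $g_t(u_t)$ in every round.

**The concurrent program.** On its $t$-th query $u$, mechanism $j$ returns $b\in[A]$ with probability proportional to
$$\exp\big(\varepsilon\cdot\#\{(t,g)\in x:g(u)_j=b\}\big).$$
Adding a record raises one count by one, in one round, so the mechanism is $\varepsilon$-DP. The program forwards each query to all $k$ mechanisms. It errs with probability at most $mk(A-1)e^{-\varepsilon s}\le s^3ke^{-\gamma\varepsilon s/2}$.

**The lower bound.** Fix a deterministic uniform program with cost at most $R$, width at most $k$, and load $a\le(1-\gamma)k\varepsilon$. Histories now include the analyst's queries, and the lemmas of Section 2 apply for each fixing of them.

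Let $K_t$ be the cost of the mechanisms opened between the arrival of $u_t$ and its answer. Choose $t$ with $\mathbb EK_t\le R/m$. Let $x'$ be $x$ without its $s$ records $(t,g_t)$, and let $\pi$ be the history up to and including the arrival of $u_t$. Losses compare $x$ with $x'$. Consider four statements.

*(i) $K_t\le1/s^2$.* This fails with probability at most $R/s$, by Markov's inequality.

*(ii) The mechanisms opened after $\pi$ contribute at most $2s^2K_t+\ln s$ to the loss in round $t$.* This fails with probability at most $1/s$, by (1) and Lemma 2.1 with $\lambda=1$.

*(iii) Every mechanism has $L_j(\pi)\ge-3\ln s$.* This is automatic if $\varepsilon_j\le1/s$. Since $c(1/s)\ge1/(3s^2)$, at most $3Rs^2$ other mechanisms are opened. For the $i$-th of them, $e^{-L_j}$ is a martingale with mean one, taken to equal one before the mechanism is opened. By Markov's inequality and a union bound, (iii) fails with probability at most $3R/s$.

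*(iv) $P_{x'}(\text{the answer in round }t\text{ is }g_t(u_t)\mid\pi)\le sA^{-k}$.* Fix $x'$ and the history before $u_t$ arrives. Call $u$ *exposed* if (iv) would fail for $u_t=u$. If that history is generated on $x'$, then $g_t$ is independent of it. Each $u$ is then exposed independently, with probability at most $1/s$. So more than $2Q/s$ values are exposed with probability at most $e^{-2Q/s^2}$. By Lemma 2.2 and Jensen's inequality, when the history is generated on $x$ this probability is at most $e^{s^3R-Q/s^2}\le1/s$. Since $u_t$ is fresh, (iv) fails with probability at most $3/s$.

Under (iii), a mechanism open at $\pi$ contributes at most $s\varepsilon_j+3\ln s$ to the loss in round $t$. At most $k$ of these mechanisms have positive parameter, and the others contribute nothing. So under (i)–(iii), the loss in round $t$ is at most $sa+(3k+1)\ln s+2$.

Changing measure from $x$ to $x'$ in round $t$ and applying (iv), we find that the program succeeds with probability at most
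$$\frac{8R}s+e^{sa+(3k+1)\ln s+2}\cdot sA^{-k}\le\frac{8R}s+\exp\Big(-\frac{\gamma k\varepsilon s}2+(3k+2)\ln s+2\Big).$$
For a suitable $s$ polynomial in $k,R,1/\varepsilon$ and $1/\gamma$, both this bound and the error of the concurrent program are below $0.01$. The dataset has $s^4$ records, each of $O(ks^8)$ bits. ∎
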